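# LOWER BOUNDS ON THE COMPLEXITY OF CONTINUOUS $p$-CENTER PROBLEMS ON GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Megiddo and Tamir proved it NP-hard to decide whether $p$ centers can cover all points of a unit-length graph within radius 2. For every radius $r\ge 3/2$ we find a sharp threshold $h(r)$, with $h(2)=3$. If $p$ centers suffice for radius $r$, then $4p$ centers for radius $h(r)$ can be found in polynomial time, whereas at any smaller fixed radius a polynomial algorithm needs $\Omega(p\log n)$ centers unless P = NP. Under the same assumption, the approximation ratio 2 is optimal for both the continuous $p$-center and the continuous $p$-dispersion problem, even on bipartite graphs of maximum degree 3. For the exact $p$-center problem with arbitrary lengths we prove an $\Omega(n^3\log n)$ bound for algebraic computation trees, and we reduce subset sum with $N$ numbers to graphs with only $O(N/\log N)$ vertices.

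**Key words.** location, $p$-centers, dispersion, hardness of approximation, algebraic computation trees

**1. Introduction.** Let $G$ be a connected simple graph with $n$ vertices and $m$ edges, in which every edge $e$ is a segment of length $\ell_e>0$. A *point* is any point of these segments, and $d$ is the shortest-path distance. A set $Y$ of points, called centers, is an *$r$-cover* if $d(x,Y)\le r$ for every point $x$. We write $M(r)$ for the least size of an $r$-cover. The *continuous $p$-center problem* and the *continuous $p$-dispersion problem* ask, respectively, for

$$r_p=\min\{r: M(r)\le p\}\qquad\text{and}\qquad s_p=\max_{y_1,\dots,y_p}\ \min_{i\ne j} d(y_i,y_j).$$

Megiddo and Tamir [10] computed $r_p$ on a tree in $O(n\log^3 n)$ time. They also showed that testing $M(2)\le p$ is NP-hard on graphs with unit lengths. We ask how far this hardness can be strengthened. Table 1 lists the approximation ratios that are excluded if P ≠ NP.

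TABLE 1. *Ratios that no polynomial algorithm attains unless* P = NP.

| Reference | Problem | Ratio |
|---|---|---|
| Megiddo & Tamir [10] | $p$-center | $5/4-\varepsilon$ (implicit) |
| Hartmann & Janßen [7] | $p$-center | $4/3-\varepsilon$ (implicit) |
| Tamir [15] | $p$-dispersion | $3/2-\varepsilon$ |
| This paper | both | $2-\varepsilon$ |

We first review the earlier work. For unit lengths, Hartmann, Lendl and Woeginger [8] showed that computing $M(r)$ is polynomial when $1/r$ is an integer and NP-hard for all other rational $r$. A parallel classification for dispersion appears in [6]. Hartmann and Janßen [7] showed that $M(r)$ can be approximated within a constant factor for $r<3/2$, but only within a logarithmic factor for $r\ge3/2$. Their reductions for $r\ge 3/2$, like that of [10], tolerate an increase of the radius until it reaches the next multiple of $1/2$. This gives the first two rows of the table.

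In the other direction, the farthest-point rule has ratio 2 for both problems, in time polynomial in $p$ and the input size [5], [15]. For finite metric spaces this ratio is well known to be optimal. The usual proofs fail for the continuous problems, because each edge of a gadget brings new points with it. For dispersion, Tamir's bounds $3/2$ and $2$ from 1991 are still the ones reported in [7].

In § 2 we determine, for every $r\ge3/2$, the radius at which the logarithmic loss in the number of centers drops to a constant. In § 3 we treat dispersion and deduce that the ratio 2 is optimal for both problems. Our graphs, unlike those of [10], are not planar.

In § 4 we turn to exact solution with arbitrary lengths. We prove an unconditional lower bound which, for linear decision trees and $p\le n$, is tight within a factor $O(\log n)$. We also give a reduction from subset sum that saves a logarithmic factor in the number of vertices. The corresponding upper bounds are in the Appendix.

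One elementary fact is used throughout. Let a subsegment of an edge have ends $x,y$ and length $\lambda$. Then all its points are within

$$\tfrac12\bigl(d(x,Y)+d(y,Y)+\lambda\bigr)\tag{1}$$

of $Y$. If no center is interior to the subsegment, some point attains this value.

**2. The threshold for covering.**

**2.1. An overview.** All edges in this section have unit length. For a real $r\ge3/2$ put $D=\lfloor r\rfloor$ and

$$h(r)=\begin{cases}2D-1 & \text{if } r<D+\frac12,\\[2pt] 2D+\frac12 & \text{if } r\ge D+\frac12.\end{cases}$$

THEOREM 1. *Fix $r\ge3/2$ and consider graphs with unit lengths.*

(a) *For every $R$ with $r\le R<h(r)$ there is $c>0$ such that it is NP-hard to distinguish $M(r)\le p$ from $M(R)>cp\log n$.*

(b) *An $h(r)$-cover with at most $4M(r)$ centers can be found in polynomial time. For $r=3/2$ the factor 4 can be replaced by 1.*

We prove (a) by a reduction from set cover. The difficulty is that the path from a set to one of its elements must be covered even when a different set is chosen for that element. We therefore connect all the sets containing an element by a subgraph of small diameter, in which no point may be close to many of them. A Hamming graph has both properties. (Tuples that change one coordinate at a time also occur in lower bounds for the diameter problem [1].)

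We use the following result [12], [3]. There is $c_0>0$ such that, given $p$ and a set system with $N$ sets and elements in total, it is NP-hard to distinguish systems that have a cover of size $p$ from systems in which every cover has size greater than $c_0p\log N$. We may assume that every element lies in some set. We also add one element that lies in all the sets, which does not change the optimum.

**2.2. The lower bound.** Put $(b,\lambda)=(D-1,1)$ if $r<D+\frac12$, and $(b,\lambda)=(D,\frac12)$ otherwise. In both cases

$$b\ge1,\qquad b+\lambda\le r,\qquad 2b+\lambda=h(r).$$

For an element $z$, let $\mathcal F_z$ be the family of sets containing $z$. Let $\Sigma_z=\mathcal F_z\cup\{0_z,1_z\}$, where $0_z$ and $1_z$ are new symbols private to $z$. The *cell* of $z$ is the graph on the words $\Sigma_z^b$ in which two words are adjacent if they differ in exactly one position.

Let $G$ be the union of the cells, equal words being identified. It is connected, since every cell meets the cell of the added element. Each $z$ receives a *target point* $a_z$:

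- If $\lambda=1$, attach a pendant edge to the word $0_z\cdots0_z$ and let $a_z$ be its free end.
- If $\lambda=\frac12$, let $a_z$ be the midpoint of the edge between $0_z\cdots0_z0_z$ and $0_z\cdots0_z1_z$.

ASSERTION 1. *A set cover of size $p$ yields an $r$-cover of size $p$.*

*Proof.* Place a center at the word $SS\cdots S$ for every chosen set $S$. Every cell then contains a center. The vertices of a cell are within $b$ of that center, and the points of its edges are within $b+\frac12$. A pendant edge, if present, is within $b+1$. Thus the radius is at most $b+\lambda$. ∎

ASSERTION 2. *An $R$-cover $Y$ with $R<h(r)$ yields a set cover of size at most $(b+1)|Y|$.*

*Proof.* For each center choose an edge containing it, and list the symbols of the words at the ends of that edge. At most $b+1$ symbols are listed per center. We claim that a center $y$ with $d(y,a_z)\le R$ lists a symbol of $\Sigma_z$.

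Suppose it does not. A shortest path from $y$ to $a_z$ then leaves the chosen edge through a word $x$ that has no symbol of $\Sigma_z$. Its last portion, of length $\lambda$, starts at a word $x''\in\{0_z,1_z\}^b$.

Consider the first word on the path that contains $0_z$ or $1_z$. It belongs to no cell other than that of $z$. Its predecessor $x'$ therefore lies in that cell, and so $x'\in\mathcal F_z^b$. The words $x$ and $x'$ differ in all $b$ positions, and so do $x'$ and $x''$. Hence the path has length at least $2b+\lambda>R$, a contradiction.

Now replace each listed private symbol of an element $z$ by an arbitrary member of $\mathcal F_z$. By the claim, the resulting list is a set cover. ∎

The graph has at most $N(N+2)^b+N$ vertices, so the reduction is polynomial and $\log n=O(\log N)$. This proves Theorem 1(a).

**2.3. The upper bound.** Let $Y$ be a minimum $r$-cover. Form $S$ by replacing each center interior to an edge by the two ends of that edge. Then $|S|\le2M(r)$, and for every vertex $v$ the distance $d(v,S)$ is an integer not exceeding $d(v,Y)$.

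Suppose first that $r\ge D+\frac12$. Every vertex is within $D$ of $S$. Choose a maximal set of vertices with mutual distances greater than $2D$. No member of $S$ is within $D$ of two of them, so there are at most $|S|$. By maximality they form a $(2D+\frac12)$-cover.

Suppose next that $r<D+\frac12$. Since its midpoint is covered, each edge either contains a center or has an end at distance less than $D$ from $Y$. In both cases it has an end within $D-1$ of $S$. Choose a maximal set of edges with mutual distances greater than $2D-2$, measured between nearest ends. There are at most $|S|$ of them. By maximality their ends form a $(2D-1)$-cover, of size at most $4M(r)$.

Finally let $r=3/2$, and assume $n\ge3$. Among the vertices adjacent to a leaf choose a maximal independent set $I$. Then choose a maximal set $P$ of vertices at distance at least 3 from $I$ and from one another. Every vertex is within 2 of $I\cup P$, so $I\cup P$ is a $\frac52$-cover. Every leaf is within 2 of $I$, so $P$ contains no leaf.

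To compare $I\cup P$ with $Y$, let a center at a vertex give that vertex weight 1, and let a center interior to an edge give weight $\frac12$ to each end. Each $i\in I$ has a center on one of its pendant edges or within $\frac12$ of $i$. These centers are distinct, and their weight lies within distance 1 of $I$.

Each $v\in P$ has weight at least 1 in its closed neighborhood. This is clear if $d(v,Y)\le1$. Otherwise (1) gives $d(u,Y)<1$ for every neighbor $u$ of $v$. Each such $u$ then has weight at least $\frac12$, and there are at least two of them.

These closed neighborhoods are pairwise disjoint and contain no vertex within 1 of $I$. Hence $|I|+|P|\le|Y|$, and Theorem 1 is proved. ∎

For $r>3/2$ we have not determined the exact threshold when no additional centers are allowed. If P ≠ NP, it lies between $h(r)$ and $2r$.

**3. The dispersion problem and the ratio 2.** For dispersion the difficulty is reversed: the paths of a gadget offer room for additional, widely separated points. We remove that room by supplying enough shortcuts.

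THEOREM 2. *For every integer $D\ge2$ there is $c>0$ such that, on graphs with unit lengths, it is NP-hard to distinguish the following cases:*

(i) *$s_p\ge2D$;*

(ii) *every set of points with mutual distances greater than $D+1$ has fewer than $p/n^c$ members.*

*Proof.* Let $H$ be a graph with $N$ vertices and independence number $\iota$. It is NP-hard to distinguish $\iota\ge p$ from $\iota<p/\sqrt N$ [16].

The vertices of $G$ are the nonnegative integer vectors $x$, indexed by the vertices of $H$, whose sum is at most $D$ and whose support is a clique of $H$ (possibly empty). Two distinct vectors are adjacent if they differ by at most 1 in every coordinate and the union of their supports is a clique. Thus $n\le(N+1)^D$.

Call the largest coordinate of $x$ its *height*. Lowering all positive coordinates simultaneously shows that $d(x,0)$ is at most the height of $x$. In particular $G$ is connected.

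Let $u,v$ be distinct nonadjacent vertices of $H$. Along an edge of $G$ at most one of the coordinates $x_u,x_v$ changes, so $x_u-x_v$ changes by at most 1. The vectors $De_u$ and $De_v$, where $e_u$ denotes a unit vector, are therefore at distance at least $2D$. Hence $\iota\ge p$ implies (i).

Conversely, take points with mutual distances greater than $D+1$ and move each to a nearest vertex. The resulting vertices have mutual distances greater than $D$, so at most one of them has height $\le D/2$. A vertex of height $\mu>D/2$ attains its height at a unique index, its *top*, and its other coordinates are at most $D-\mu$.

We claim that if $x$ and $y$ have the same height $\mu>D/2$, and their tops are equal or adjacent in $H$, then $d(x,y)\le D$. For $t=0,\dots,D$ define

$$z^t_a=\max\{x_a-t,\ y_a-(D-t),\ 0\}.$$

Then $z^0=x$ and $z^D=y$. The sum of $z^t$ is at most $(D-t)+t=D$, and consecutive vectors differ by at most 1 in each coordinate. The supports of $z^t$ and $z^{t+1}$ have the union

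$$\{a:x_a\ge t+1\}\cup\{a':y_{a'}\ge D-t\}.$$

Each of these two sets is a clique. If $a$ is in the first and $a'$ is in the second, then $x_a+y_{a'}>D$, which forces $a$ and $a'$ to be the two tops. So the union is a clique, and consecutive vectors are equal or adjacent vertices of $G$. This proves the claim.

Hence our vertices of any one height $\mu>D/2$ have distinct, pairwise nonadjacent tops. The number of points is thus at most $1+D\iota\le(D+1)\iota$. If $\iota<p/\sqrt N$ and $N$ is large, this gives (ii) with $c=1/(3D)$. ∎

COROLLARY. *For every $\varepsilon>0$, it is NP-hard to approximate $r_p$, or $s_p$, within a factor $2-\varepsilon$. This holds even on bipartite graphs of maximum degree 3 with unit lengths.*

*Proof.* Take a graph $G$ from Theorem 1 with $r=D+\frac12$ and $R=2D$, or a graph from Theorem 2. Put $L=4m$. Replace each vertex $v$ by a path of $2\deg(v)-2$ unit edges, and attach the edges at $v$ to alternate vertices of that path, one to each. Then replace each original edge by a path of $L$ unit edges. The new graph $G'$ is bipartite and has maximum degree at most 3.

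Contracting the vertex paths and rescaling defines a map $\varphi$ from the points of $G'$ onto those of $G$. The vertex paths have total length less than $L$, and a shortest path in $G$ meets each vertex at most once. Therefore

$$L\,d(\varphi x,\varphi y)\le d'(x,y)\le L\,d(\varphi x,\varphi y)+L .$$

On $G'$ it is thus NP-hard to distinguish $r_p\le(D+\frac32)L$ from $r_p>2DL$. It is likewise NP-hard to distinguish $s_p\ge2DL$ from $s_p\le(D+2)L$. Now take $D$ large. ∎

**4. The exact problem.**

**4.1. An overview.** We now allow arbitrary lengths. Let $H$ be a bipartite graph without isolated vertices, with sides $I$ and $J=\{1,\dots,k\}$ of equal size, and with real edge weights $f(i,j)\in[-F,F]$, $F>0$. We encode the question whether $H$ has a perfect matching of weight zero.

The centers will be forced onto perfect matchings of four copies of $H$, and their positions along the edges will record partial sums of the weights. The closest earlier work is Socała's lower bound for channel assignment [13]. From it we take two ideas: storing about $k\log k$ bits in a matching, and forcing two matchings to agree by one-sided inequalities.

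**4.2. Encoding a matching.** Put $f_1=f$, $f_2=-f$, $B=kF$, $K=6B$ and $\Lambda=70kB$. Each vertex $v$ of $H$ has four copies $v_t^+,v_t^-$ $(t=1,2)$. The graph $G$ has three kinds of edges.

- *Short edges* have length $2\Lambda+\alpha$. For each edge $(i,j)$ of $H$ and each $t$, they are $(i_t^+,j_t^+)$ with $\alpha=Kj+f_t(i,j)$, and $(i_t^-,j_t^-)$ with $\alpha=-Kj$.
- *Long edges* have length $4\Lambda-\beta$. For all $i$, $j$ and $t$, they are $(i_t^+,i_t^-)$ and $(j_t^-,(j+1)_t^+)$ with $\beta=0$, where $k+1$ is read as 1, and $(i_1^+,i_2^-)$ with $\beta=2B$.
- *Pendant edges* have length $2\Lambda-\gamma_v$, one at each copy $v$. Here $\gamma_v=B$ for copies of vertices of $J$, and $\gamma_v=7kB$ for copies of vertices of $I$.

All of $|\alpha|,\beta,\gamma_v$ are at most $\Lambda/10$. The graph is connected and bipartite. It has $16k$ vertices and $4|E(H)|+13k$ edges, and its maximum degree exceeds that of $H$ by at most 3.

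ASSERTION 3. *$G$ has a $3\Lambda$-cover with $4k$ centers if and only if $H$ has a perfect matching of weight zero.*

*Proof.* Given such a matching, let $S_t(j)$ be the $f_t$-weight of its edges at $1,\dots,j$. Then $S_t(0)=S_t(k)=0$ and $|S_t(j)|\le B$. For each matched pair $(i,j)$ put

$$x(j_t^+)=-S_t(j-1),\qquad x(j_t^-)=S_t(j),\qquad x(i_t^\pm)=\pm\bigl(Kj+S_t(j)\bigr).$$

These numbers satisfy

$$\begin{aligned}x(u)+x(v)&=\alpha&&\text{on the matched short edges},\\ x(u)+x(v)&\le\beta&&\text{on the long edges},\\ x(v)&\le\gamma_v&&\text{at every copy }v,\end{aligned}\tag{2}$$

and also $|x(v)|\le\Lambda/10$. On each of the $4k$ matched short edges place a center, at distance $\Lambda+x(v)$ from each end $v$. By (1) and (2), all short and long edges are covered within $3\Lambda$. The last line of (2) shows that the pendant edges are covered as well.

Conversely, let $Y$ be a $3\Lambda$-cover with at most $4k$ centers. Let $Q_v$ be the ball of radius $3\Lambda$ about the free end of the pendant edge at $v$. It consists of that edge and the initial segments, of length $\Lambda+\gamma_v\le1.1\Lambda$, of the other edges at $v$. A point lies in at most two of these balls, and it lies in both $Q_u$ and $Q_v$ only if it is interior to a short edge $(u,v)$.

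Each of the $8k$ balls contains a center. Hence each contains exactly one, and the centers lie on short edges that form a perfect matching in each copy of $H$. The center in $Q_v$ is the one nearest to $v$. Thus $x(v)=d(v,Y)-\Lambda$ satisfies the first and last lines of (2). The long edges contain no centers, so (1) gives the second line.

We next show that the four matchings agree. Consider a positive and a negative copy of $H$ whose $I$-sides are joined by long edges. Let $i$ be matched to $j$ in the former and to $j'$ in the latter. By (2),

$$x(i^+)\ge Kj-2B,\qquad x(i^-)\ge-Kj'-B,\qquad x(i^+)+x(i^-)\le2B.$$

So $K(j-j')\le5B<K$, and $j\le j'$. This holds for every $i$, and both sides sum to $1+\dots+k$, so the two matchings coincide. The long edges link all four copies in this way, and hence all four carry the same matching $\pi$.

Finally fix $t$ and add up $x(v)$ over the $4k$ vertices $v_t^\pm$. Grouped by the matched short edges, the sum equals $f_t(\pi)$. Grouped by the long edges with $\beta=0$, it is at most 0. Since $f_2=-f_1$, we get $f(\pi)=0$. ∎

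**4.3. An unconditional bound.** An algebraic computation tree uses $+,-,\times,\div$, square roots and sign tests; it does not have the floor function. Ben-Or [2] proved that deciding membership in a subset of $\mathbb R^s$ with $\kappa$ connected components requires depth $\Omega(\log\kappa)-O(s)$. A linear decision tree tests the sign of an arbitrary affine form in one step. Its leaves correspond to convex sets, so it requires depth at least $\log_3\kappa$.

THEOREM 3. *For all integers $g\ge1$ and $\Delta\ge2$ there is a bipartite graph with $n=32g\Delta$ vertices and $m=\Theta(n\Delta)$ edges on which deciding $r_{n/4}\le r$, given $r$ and the real edge lengths, requires depth $\Omega(mn\log\Delta)$ in both models. For $g=1$ the bound is $\Omega(n^3\log n)$.*

*Proof.* Let $H$ be the disjoint union of $H'$ and $H''$, each consisting of $g$ copies of $K_{\Delta,\Delta}$, and take $F=1$. The lengths in § 4.2 are affine functions of $f$. By Assertion 3, a tree for our problem decides, with $O(m)$ further steps, membership in

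$$Z=\{f\in(-1,1)^{E(H)}: f(\pi)\ne0\text{ for every perfect matching }\pi\}.$$

We count the components of $Z$ in the manner of the knapsack bound [4]. Fix weights on $H'$ that give its $(\Delta!)^g$ perfect matchings distinct weights. The negatives of these weights cut the line into more than $(\Delta!)^g$ open intervals.

The perfect matching polytope of $H''$ has dimension $g(\Delta-1)^2$. Hence $H''$ has that many perfect matchings with linearly independent incidence vectors, and their weights can be prescribed freely. Put each of these weights in any one of the intervals. A small perturbation followed by positive scaling gives a point of $Z$.

Different choices of intervals give opposite signs to the weight of some perfect matching of $H$, and so lead to different components. Thus

$$\log\kappa\ge g^2(\Delta-1)^2\log\Delta!=\Omega(mn\log\Delta).\qquad∎$$

**4.4. A reduction from subset sum.** If either the centers or the points to be covered are restricted to vertices, the $p$-center problem can be solved in $2^{O(n)}$ time, up to polynomial factors, by enumeration or dynamic programming over vertex subsets. For the continuous problem, the algorithm of the Appendix takes $n^{O(n)}$ time. The next result shows what an improvement would entail.

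THEOREM 4. *Subset sum with $N$ integers reduces in polynomial time to deciding $r_p\le r$ on a bipartite graph with $O(N/\log N)$ vertices and integer lengths written in binary. More generally, for any integer $w\ge1$ with $4^w\le N/w$, the graph can have $O(N/w)$ vertices and maximum degree at most $4^w+3$.*

*Proof.* Let $q=2^w$. Split the integers into groups of $w$, padding with zeros as needed, and index the subsets of each group by the field $\mathbb F_q$.

The graph $H$ is a disjoint union of copies of $K_{q^2,q^2}$. One side of each copy is the plane $\mathbb F_q^2$. On the other side, half of the vertices are *idle*. The other half represent groups, and each slope $s\in\mathbb F_q$ is assigned to $q/2$ of them. Each group is represented once, so $H$ has $O(N/w+q^2)=O(N/w)$ vertices.

The edge from $(a,b)$ to a group with slope $s$ has as its weight the sum of the subset of that group with index $b-sa$. Edges at idle vertices have weight zero, except at one idle vertex of $H$, where all edges have weight minus the target. A perfect matching of weight zero therefore yields a solution.

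Conversely, a solution prescribes a line for each group, and we need distinct points on these lines. Consider a set of groups, in one copy, that uses $\sigma\le q$ slopes. It has at most $\sigma q/2$ members, and its lines contain at least $\sigma q-\binom\sigma2\ge\sigma q/2$ points. Hall's theorem supplies the distinct points, and the idle vertices take the rest.

Now apply Assertion 3. The first statement is the case $w=\lfloor\frac13\log_2N\rfloor$. ∎

Thus, up to polynomial factors, a $2^{O(n)}$ algorithm for the continuous $p$-center problem would solve subset sum in time $2^{O(N/\log N)}$, and an $n^{o(n)}$ algorithm would solve it in time $2^{o(N)}$. We state this as a reduction and do not assume the Exponential Time Hypothesis (on whose standing see [11]). It bounds the running time only to the extent that subset sum is hard.

**Appendix. Upper bounds for the exact problem.** We prove two statements.

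(A) For rational lengths, $r_p$ can be computed in time $(2+m/n)^{O(n)}$ times a polynomial in the input size, with $p$ in binary.

(B) For a fixed graph and a fixed $p\le n$, the question $r_p\le r$ has a linear decision tree of depth $O(mn\log(2+m/n)\log n)$.

A finite algorithm for general graphs was given by Tamir [14]. Ours combines linear programming with the edge-by-edge count of centers in [10, § 2.2].

*Patterns.* A pattern consists of integers $c_e\ge0$ with $\sum c_e\le p$, together with an edge $e(v)$ at each vertex $v$. Its linear system has a variable $t_v\ge0$ for each vertex, and variables $z_{eu},z_{ev}\ge0$ for each edge $e=(u,v)$ with $c_e\ge1$. The constraints are:

- If $c_e=0$, then $t_u+t_v+\ell_e\le2r$.
- If $c_e\ge1$, then $t_u+z_{eu}\le2r$, $\ t_v+z_{ev}\le2r$ and $0\le\ell_e-z_{eu}-z_{ev}\le2r(c_e-1)$.
- If $e=e(v)=(u,v)$, then $t_v\ge z_{ev}$ when $c_e\ge1$, and $t_v\ge t_u+\ell_e$ when $c_e=0$.

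Given a solution, place $c_e$ equally spaced centers on $e$, the outermost ones at distances $z_{eu}$ and $z_{ev}$ from its ends. Induction in order of increasing $t_v$ gives $d(v,Y)\le t_v$. By (1), $Y$ is an $r$-cover.

Conversely, given an $r$-cover $Y$ with at most $p$ centers, assign each center to one edge containing it. This defines $c$ and $z$. Put $t_v=d(v,Y)$. If $v\in Y$, let $e(v)$ be the edge to which it is assigned; otherwise let $e(v)$ be the first edge of a shortest path from $v$ to $Y$. The constraints then hold, by (1) and the choice of $e(v)$.

*Proof of* (A). Put $k_e(r)=\lceil\ell_e/2r\rceil-1$. Every $r$-cover has at least $k_e(r)$ centers interior to $e$. That many on each edge, together with all the vertices, suffice. So

$$\sum_e k_e(r)\le M(r)\le\sum_e k_e(r)+n.$$

Let $T$ be the total length. Applying these inequalities at $r_p$ and just below $r_p$ gives $p-n\le T/2r_p\le p+m$. As $T/2r$ runs over this range, $k_e(r)$ changes at most $(n+m)\ell_e/T+1$ times. Hence there are $O(m)$ candidates for the vector $(k_e(r_p))$, and they can be listed in polynomial time.

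In a minimum $r_p$-cover, the numbers $c_e-k_e(r_p)$ are nonnegative and have sum at most $n$. For each candidate vector it is therefore enough to consider

$$\binom{m+n}{n}\prod_v\deg(v)\le\binom{m+n}{n}\Bigl(\frac{2m}{n}\Bigr)^n=(2+m/n)^{O(n)}$$

patterns. Minimize $r$ for each of them by linear programming. The least value is $r_p$. ∎

*Proof of* (B). For $p\le n$ the same expression bounds the number of all patterns. With $r$ and the lengths as data, each system has the form $A\xi\le b$, with $O(m)$ rows and at most $3n$ columns. Every row of $A$ has at most two nonzero entries, each $\pm1$.

By Farkas' lemma, the system is feasible exactly when $y^{\mathsf T}b\ge0$ for every extreme ray $y$ of $\{y\ge0:y^{\mathsf T}A=0\}$. Such a ray is determined by its support, which has at most $3n+1$ members. It is a circuit of the incidence matrix of a signed graph, so it can be scaled to have entries in $\{0,1,2\}$.

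The answer therefore depends only on the signs of $(2+m/n)^{O(n)}$ linear forms in $m+1$ variables, with integer coefficients of size $O(n^2)$. Kane, Lovett and Moran [9] showed that the signs of $Q$ linear forms in $s$ variables, with integer coefficients bounded by $W$, can be determined by a linear decision tree of depth $O(s\log(sW)\log Q)$. This gives (B). ∎
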